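# Metric Entropy of Maximal Admissible Robust Positive Invariant Sets for Linear Systems with Parametric and Additive Uncertainties

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many different maximal admissible robust positive invariant (MARPI) sets one quadratically stable polytopic system can have when its constraints change. The constraint polytopes have a bounded number of facets and lie between two fixed balls about the origin. Sets are counted up to Hausdorff distance $\delta$. The count is polynomially bounded in $1/\delta$ if there is no disturbance. The same holds if there is no parametric uncertainty and the origin is interior to the disturbance set. With both uncertainties, the *logarithm* of the count can have order $\delta^{-(n-1)/2}$, which is the order for all convex subsets of a ball in $\mathbb R^n$. For every $n\ge2$, we construct a system with four vertex matrices that attains this order with one moving constraint, using only finitely determined sets. For $n\geq3$, the sections of its MARPI sets by a fixed hyperplane realize every $(n-1)$-dimensional convex body up to affine equivalence, provided a zero existence margin is allowed. A second-order example with rational matrices illustrates the effect.

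## I. Introduction

Invariant sets certify that a constrained system can be operated safely for all time. They serve as terminal sets in model predictive control and as admissible regions in reference governors, and they are usually computed offline. If a constraint may change during operation, a natural approach is to store a table of such sets. The size of the table depends on how many substantially different sets the plant can produce.

For fixed constraints the theory is well developed. Linear time-invariant (LTI) systems are treated in [1], additive disturbances in [2], and polytopic parametric uncertainty in [3]. Dey and Bhasin [5] consider both uncertainties together. Using the convex hull of the minimal robust positive invariant (mRPI) set [4], they define a margin $f_{\min}$. Its sign decides whether the MARPI set is non-empty, and a positive value gives a bound on the iterations of their algorithm. Wang and Axehill [6] extend the existence and finite determination results to general linear difference inclusions. The closest work on varying data is [7], where the disturbance set of an LTI system is scaled by one parameter. The maximal set is shown there to be continuous away from a critical scaling, at which finite determination can fail. To our knowledge, the size of the family of MARPI sets of one plant has not been studied.

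In this paper, we show that this size separates systems with one type of uncertainty from systems with both. We consider constraint polytopes with boundedly many facets that lie between two fixed balls. A table of polynomial size then suffices for undisturbed systems (Theorem 1), and for LTI systems whose disturbance set has the origin in its interior (Theorem 2). In contrast, a suitably constructed plant with both uncertainties has the same order of metric entropy as the class of all convex sets in a ball (Theorem 3). At zero margin and for $n\geq 3$, its MARPI sets have hyperplane sections of arbitrary convex shape (Theorem 4).

Several ingredients are borrowed. The entropy of convex sets, and its lower bound by cutting off disjoint caps, are due to Dudley [8] and Bronshtein [9]. Representing points by tangent hyperplanes of a paraboloid is standard in computational geometry [10]. The affine symmetries of the parabola are used for self-affine curves in [11] and for program invariants in [12]. Convex sets with universal families of sections, without any dynamics, appear in [13]. The main new steps are a covering bound for the normalized orbits of one matrix (Lemma 1), and a method for prescribing the halfspaces that one constraint generates under four matrices (Lemma 2).

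*Notations and Definitions:* $\|\cdot\|$ is the Euclidean norm or the induced matrix norm, and $\mathbb B(c,r)$ is an open ball. The symbols $\oplus$, $\mathrm{conv}$ and $h_{\mathbf P}$ denote the Minkowski sum, the convex hull and the support function of $\mathbf P$. We write $\hat v\triangleq v/\|v\|$ and $\mathbb T^d\triangleq(\mathbb R/\mathbb Z)^d$. A convex body is a compact convex set with non-empty interior. Distances between sets are Hausdorff distances.

A *$\delta$-net* for a family of sets is a list of sets such that every member of the family is within $\delta$ of an entry. The entries can be taken from the family at the cost of doubling $\delta$. A family is *polynomial* if, for some $c$ and all small $\delta$, it has a $\delta$-net with at most $\delta^{-c}$ entries. This property is preserved by Lipschitz maps, and by unions or Minkowski sums of a bounded number of members.

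## II. Problem Formulation

Consider the closed-loop system of [5],

$$x_{k+1}=\phi_kx_k+d_k,\qquad \phi_k\in\Phi,\quad d_k\in\mathbf D,\tag{1}$$

where $x_k\in\mathbb R^n$. The set $\Phi$ is the convex hull of $L$ matrices $\phi^{[i]}$ that have a common strict quadratic Lyapunov function, and $\mathbf D$ is a polytope containing the origin. We call $(\Phi,\mathbf D)$ the *plant*. State and input constraints are collected in a polytope

$$\mathbf S_0=\{x\mid F_0x\le f_0\},$$

where the rows $F_0(i)$ are its unit facet normals.

The MARPI set $\mathbf S$ consists of the initial states from which every trajectory of (1) stays in $\mathbf S_0$. It is compact and convex. Let $\mathbf D_\infty^{\rm co}$ be the closed convex hull of the states reachable from the origin, and put

$$f_{\min}\triangleq\min_i\Big(f_0(i)-h_{\mathbf D_\infty^{\rm co}}\big(F_0(i)^\top\big)\Big).$$

We use two facts from [5, Theorems 2 and 3]. First, $\mathbf S\neq\emptyset$ iff $f_{\min}\ge0$. Second, if $f_{\min}>0$, then $\mathbf S$ is a finitely determined polytope, i.e., it is defined by the constraints over finitely many time steps.

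Fix an integer $n_c$ and radii $0<r<R$. Let $\mathcal C$ be the class of polytopes with at most $n_c$ facets that contain $\mathbb B(0,r)$ and lie in $\mathbb B(0,R)$. For a fixed plant, let $\mathcal N(\delta)$ be the least size of a $\delta$-net for the non-empty MARPI sets with $\mathbf S_0\in\mathcal C$. The *objective* is to determine how fast the metric entropy $\ln\mathcal N(\delta)$ can grow as $\delta\to0$.

For $n\ge2$, the non-empty compact convex subsets of a fixed ball have metric entropy of order $\delta^{-(n-1)/2}$ [9]. Hence every plant satisfies

$$\ln\mathcal N(\delta)=O\big(\delta^{-(n-1)/2}\big).\tag{2}$$

## III. Systems with One Type of Uncertainty

We begin with constraints whose margin is bounded below. Let $\mathcal N_\epsilon(\delta)$ be defined like $\mathcal N(\delta)$, using only constraints with $f_{\min}\ge\epsilon$.

**Theorem 1.** *For every plant and all $\epsilon,\delta\in(0,1/2]$,*

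$$\ln\mathcal N_\epsilon(\delta)\le C\ln\frac1{\epsilon\delta},$$

*where $C$ depends only on $n$, $n_c$ and $R$. In particular, if $\mathbf D=\{0\}$, then $\ln\mathcal N(\delta)=O(\ln(1/\delta))$.*

*Proof.* Put $\mu=\delta/(R+1)$ and $\eta=\mu\epsilon/(R+1)$. Consider two constraint sets $(F_0,f_0)$ and $(F_0',f_0')$ in $\mathcal C$ with margins at least $\epsilon$. Suppose that their corresponding rows and offsets differ by at most $\eta$.

Every trajectory from $x\in\mathbf S$ satisfies $F_0'x_k\le f_0'+\mu\epsilon$ componentwise. The trajectory from the origin under the same uncertainties satisfies $F_0'x_k\le f_0'-\epsilon$. Their convex combination with weights $1-\mu$ and $\mu$ is the trajectory from $(1-\mu)x$. Thus $(1-\mu)x\in\mathbf S'$, and by symmetry $\mathbf S$ and $\mathbf S'$ are within $\mu R\le\delta$.

The constraint data range over bounded sets of dimension at most $n_c(n+1)$. Partitioning these into cells of diameter $\eta$ proves the bound. If $\mathbf D=\{0\}$, then $f_{\min}\ge r$ throughout $\mathcal C$. ∎

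With a disturbance the margin can approach zero, and this argument no longer applies. For LTI systems we use the following lemma instead.

**Lemma 1.** *Let $T$ be a fixed real square matrix. The sets*

$$\big\{T^kv/\|T^kv\|\ \big|\ k\ge0,\ T^kv\ne0\big\},\qquad v\neq0,$$

*form a polynomial family.*

*Proof.* Given in Appendix A. ∎

**Theorem 2.** *If $L=1$ and the origin is interior to $\mathbf D$, then $\ln\mathcal N(\delta)=O(\ln(1/\delta))$.*

*Proof.* Let $\Phi=\{\phi\}$ and $h=h_{\mathbf D_\infty^{\rm co}}$, so that $h(a)=\sum_{j\ge0}h_{\mathbf D}((\phi^\top)^ja)$. This function is Lipschitz, and $h(a)\ge r_0\|a\|$ for some $r_0>0$.

Suppose $\mathbf S\neq\emptyset$. For a constraint $a_0^\top x\le b$, put $a_k=(\phi^\top)^ka_0$ and $\epsilon=b-h(a_0)\geq0$. The constraint holds at time $k$ for all disturbances iff the initial state satisfies

$$a_k^\top x\le b-\sum_{j<k}h_{\mathbf D}(a_j)=\epsilon+h(a_k).$$

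The vectors $(a_k,\epsilon)$ form an orbit of $T=\mathrm{diag}(\phi^\top,1)$, and a zero vector imposes no restriction. The map $(a,\epsilon)\mapsto a/(\epsilon+h(a))$ is invariant under positive scaling and is Lipschitz on the unit hemisphere $\epsilon\ge0$. Applying Lemma 1 to each of the at most $n_c$ constraints gives

$$\mathbf S=\{x\mid w^\top x\le1\ \ \forall w\in\mathbf P\},$$

where $\mathbf P$ belongs to a polynomial family.

If two such sets $\mathbf P,\mathbf P'$ are within $\delta$, then $\mathbf S\subseteq(1+R\delta)\mathbf S'$ and $\mathbf S'\subseteq(1+R\delta)\mathbf S$. Hence $\mathbf S$ and $\mathbf S'$ are within $R^2\delta$. ∎

## IV. Construction of a Plant with Both Uncertainties

Fix $n\ge2$, let $p=n-1$, and let $e\in\mathbb R^p$ be a unit vector. Define

$$\lambda\triangleq(20n)^{-2},\qquad\rho\triangleq\lambda^{3/2},\qquad q\triangleq\frac{e}{1-\lambda},$$

$$\mathbf W\triangleq\Big\{t\in\mathbb R^p\ \Big|\ \frac{\rho}{2n}<\|t-q\|<2n\rho\Big\}.$$

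The two radii of $\mathbf W$ equal $10\lambda^2$ and $\lambda/10$.

Let $M_0,\dots,M_3$ be positive multiples of orthogonal $p\times p$ matrices, and let $m_i\triangleq\|M_i\|$. Put

$$\sigma_i(t)\triangleq e+\lambda M_it,\qquad g_i\triangleq\sigma_i^{-1}.$$

The *orbit* $\mathbf O(\tau)$ consists of $\tau$ and its images under all finite compositions of the maps $g_i$. The next lemma allows us to prescribe the part of the orbit that lies in $\mathbf W$.

**Lemma 2.** *The matrices $M_i$ can be chosen, with $m_i\le2.1$, so that the following holds. For every sequence of non-empty open sets $\mathbf V_j\subseteq\mathbf W$, there are $\tau\in\mathbb B(e,3\lambda)$ and points $t_j\in\mathbf V_j$ such that*

$$\mathbf O(\tau)\cap\mathbf W=\{t_1,t_2,\dots\},\qquad\mathbf O(\tau)\cap\mathbb B(0,1/3)=\emptyset.$$

*Proof.* Given in Appendix B. ∎

The idea is that one branch of the orbit reads the digits of $\tau$. At chosen times a side branch lands very close to $q$. The map $g_0$ then magnifies this deviation until it reaches $\mathbf W$. All other branches leave a neighbourhood of $\mathbf W$ and never return.

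Fix these matrices, and write the state as $x=(z,y)\in\mathbb R^p\times\mathbb R$. The plant is

$$\phi^{[i]}\triangleq\begin{bmatrix}\lambda M_i&0\\2\lambda e^\top M_i&\lambda^2m_i^2\end{bmatrix},\qquad\mathbf D\triangleq\mathrm{conv}\Big(\Big\{d^*,\pm\frac{e_1}{50},\dots,\pm\frac{e_n}{50}\Big\}\Big),\tag{3}$$

where $i=0,\dots,3$, $d^*\triangleq(e,1)$, and $e_1,\dots,e_n$ is the standard basis. It satisfies $\|\phi^{[i]}\|\le7\lambda<1$, and the origin is interior to $\mathbf D$.

For $t\in\mathbb R^p$, define the affine function

$$\ell_t(x)\triangleq y-2t^\top z+\|t\|^2=\big(y-\|z\|^2\big)+\|z-t\|^2.\tag{4}$$

The map $x\mapsto\phi^{[i]}x+d^*$ sends $z$ to $\sigma_i(z)$ and multiplies $y-\|z\|^2$ by $\lambda^2m_i^2$. Therefore

$$\ell_t\big(\phi^{[i]}x+d^*\big)=\lambda^2m_i^2\,\ell_{g_i(t)}(x).\tag{5}$$

The constraint set is a fixed cube cut by one moving halfspace:

$$\mathbf S_0(\tau,\epsilon)\triangleq\{x\in[-2,2]^n\mid\ell_\tau(x)\ge-\epsilon\},\tag{6}$$

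where $\tau\in\mathbb B(e,3\lambda)$ and $\epsilon\in[0,1]$. These polytopes belong to $\mathcal C$ with $(n_c,r,R)=(2n+1,\,1/3,\,3\sqrt n)$. Denote their MARPI sets by $\mathbf S(\tau,\epsilon)$.

**Lemma 3.** *If $\mathbf O(\tau)\cap\mathbb B(0,1/3)=\emptyset$, then*

$$\mathbf S(\tau,0)=\{x\in[-2,2]^n\mid\ell_t(x)\ge0\ \ \forall t\in\mathbf O(\tau)\}.\tag{7}$$

*Proof.* Call the right-hand side $\mathbf E$. Applying (5) along trajectories with $d_k=d^*$ gives $\mathbf S(\tau,0)\subseteq\mathbf E$. The set $\mathbf E$ is convex and lies in $\mathbf S_0(\tau,0)$. It remains to check its invariance under the matrices $\phi^{[i]}$ and the disturbances listed in (3).

For $x\in\mathbf E$ we have $\|\phi^{[i]}x\|\le14\lambda\sqrt n\le1/50$. Hence every successor $x^+$ lies in $[-1.02,1.02]^n$. If $d=d^*$, then $x^+\in\mathbf E$ by (5). For the other disturbances, $\|x^+\|\le1/25$. Since $\|t\|\ge1/3$ on the orbit,

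$$\ell_t(x^+)\ge\|t\|^2-\tfrac2{25}\|t\|-\tfrac1{25}>0.$$

So $x^+\in\mathbf E$ in this case too. ∎

## V. MARPI Sets of the Constructed Plant

We first show that the general bound (2) is attained.

**Theorem 3.** *Let $n\ge2$. For the plant (3) and $(n_c,r,R)=(2n+1,\,1/3,\,3\sqrt n)$, there are constants $c,C>0$ such that, for all small $\delta$,*

$$c\,\delta^{-(n-1)/2}\le\ln\mathcal N(\delta)\le C\,\delta^{-(n-1)/2}.$$

*The lower bound holds even if only the constraints (6) with $f_{\min}>0$ are used.*

*Proof.* The upper bound is (2). For the lower bound, let $\eta=\sqrt{2\delta}\le\rho/8$. The ball $\mathbb B(q+\rho e,\rho/2)$ lies in $\mathbf W$. In the concentric ball of radius $\rho/4$, choose a set $\mathcal G$ of at least $c'\eta^{-p}$ points at mutual distances at least $3\eta$, where $c'>0$ is independent of $\delta$.

To each $a\in\mathcal G$, attach the state $x_a=(a,\|a\|^2-4\eta^2)$. It lies in the cube, and (4) gives

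$$\ell_t(x_a)=\|t-a\|^2-4\eta^2.$$

For a non-empty $\mathcal J\subseteq\mathcal G$, apply Lemma 2 to a sequence that lists the balls $\mathbb B(a,\eta)$, $a\in\mathcal J$, cyclically. Let $\tau_{\mathcal J}$ be the resulting point.

If $a\notin\mathcal J$, then every point of $\mathbf O(\tau_{\mathcal J})$, inside or outside $\mathbf W$, is at least $2\eta$ from $a$. Lemma 3 gives $x_a\in\mathbf S(\tau_{\mathcal J},0)$.

If $a\in\mathcal J$, then some orbit point $t\in\mathbf W$ has $\ell_t(x_a)<-3\eta^2$. The gradient of $\ell_t$ has norm less than $3$. Hence $x_a$ is more than $\eta^2=2\delta$ away from $\mathbf S(\tau_{\mathcal J},0)$.

The $2^{|\mathcal G|}-1$ sets $\mathbf S(\tau_{\mathcal J},0)$ are therefore at mutual distances greater than $2\delta$. No entry of a $\delta$-net can serve two of them, which proves the lower bound.

It remains to make the margins positive. Each $\mathbf S(\tau_{\mathcal J},0)$ contains the origin. Its invariance and the proof of Lemma 3 give

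$$\mathbf D_\infty^{\rm co}\subseteq\mathbf S(\tau_{\mathcal J},0)\cap[-1.02,1.02]^n.$$

So $\mathbf S_0(\tau_{\mathcal J},\epsilon)$ has $f_{\min}>0$ for every $\epsilon>0$. As $\epsilon\downarrow0$, the compact sets $\mathbf S(\tau_{\mathcal J},\epsilon)$ decrease to $\mathbf S(\tau_{\mathcal J},0)$, and hence converge to it in Hausdorff distance. The finitely many strict separations persist for small $\epsilon>0$. ∎

At zero margin, the same plant reproduces arbitrary shapes exactly.

**Theorem 4.** *(a) Let $n\ge3$ and $\mathbf H\triangleq\{x\mid\ell_q(x)=\rho^2\}$. For every convex body $\mathbf K\subset\mathbb R^{n-1}$, there is a $\tau$ such that $\mathbf S(\tau,0)\cap\mathbf H$ is affinely equivalent to $\mathbf K$ and contains an interior point of $\mathbf S(\tau,0)$.*

*(b) The additional state is necessary: in dimension two or more, no MARPI set of a system (1) with polytopic constraints is a full-dimensional ellipsoid.*

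*Proof.* *(a)* By John's theorem [14], we may assume after an affine map that $\mathbf K$ lies between the closed balls of radii $1$ and $p$ about the origin. Parametrize $\mathbf H$ by $\xi\in\mathbb R^p$ through

$$z=q+\rho\xi,\qquad y=\|q\|^2+\rho^2+2\rho q^\top\xi.$$

For $t=q+\rho v$, we have $\ell_t=\rho^2(1-2v^\top\xi+\|v\|^2)$ on $\mathbf H$. The inequality $\ell_t\ge0$ is automatic when $v=0$. Otherwise it reads

$$\hat v^\top\xi\le\psi(v)\triangleq\tfrac12\big(\|v\|+\|v\|^{-1}\big).\tag{8}$$

If $t\notin\mathbf W$, then $\psi(v)>n$, so (8) holds on $\mathbf K$. The constraints of the cube also hold on $\mathbf K$.

Let $(\nu_j)$ be dense in the unit sphere of $\mathbb R^p$. Let $\mathbf V_j$ consist of the points $q+\rho v$, $v\neq0$, with

$$\|\hat v-\nu_j\|<1/j,\qquad h_{\mathbf K}(\hat v)<\psi(v)<h_{\mathbf K}(\hat v)+1/j.$$

This set is open. It is non-empty because $\psi$ takes every value in $[1,\infty)$ on each ray, and it lies in $\mathbf W$ because $\psi(v)<n$ on it.

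Take $\tau$ from Lemma 2. Each halfspace (8) belonging to a point $t_j$ contains $\mathbf K$. Every supporting halfspace of $\mathbf K$ is a limit of these. By (7), the section is exactly $\mathbf K$. The point $\xi=0$ lies in the open set $\{x\in(-2,2)^n\mid y>\|z\|^2\}$, which is contained in $\mathbf S(\tau,0)$ by (4).

*(b)* Suppose otherwise, and use affine coordinates in which $\mathbf S$ is the unit ball. Write the finitely many maps given by a vertex matrix and a vertex of $\mathbf D$ as $x\mapsto Gx+b$. Each $G$ is Schur stable.

Every point of the unit sphere lies on a facet of $\mathbf S_0$ or satisfies $\|Gx+b\|^2=1$ for one of these maps with $G\ne0$. If not, a neighbourhood of that point would be admissible and would have all its successors in $\mathbf S$, contradicting maximality.

The sphere is a connected real-analytic manifold, so one of these finitely many equations holds on the whole sphere. It cannot be a facet equation. Separating the odd and even parts of $\|Gx+b\|^2=1$ gives

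$$G^\top b=0,\qquad G^\top G=(1-\|b\|^2)I.$$

Since $G\neq0$, it is invertible, so $b=0$ and $G$ is orthogonal. This contradicts Schur stability. ∎

**Remark 1.** Finite determination is stated in [5, Theorem 3] for $f_{\min}\ge0$. Its proof takes the logarithm of $f_{\min}$ and needs $f_{\min}>0$, which is the only case we rely on. An LTI example without finite determination at zero margin already appears in [7]. Theorem 4 shows how far from a polytope the set can then be.

**Remark 2.** Theorem 3 implies that $\mathbf S(\tau,\epsilon)$ satisfies no uniform Hölder estimate in $(\tau,\epsilon)$ on the region $f_{\min}>0$, since such an estimate would make the family polynomial. This is a worst-case effect near the limit of existence. By Theorem 1, some margins in the proof must be as small as $\exp(-c\,\delta^{-(n-1)/2})$ for a constant $c>0$. A lower bound on the margin thus restores a table of polynomial size. The plants of Theorem 2 need no such bound.

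**Remark 3.** The open-loop form in [5] is obtained by taking a zero input matrix. That paper also requires the parameter polytope to contain its origin. Adding the zero matrix to $\Phi$ leaves the sets above unchanged, since they contain $\mathbf D$.

## VI. A Second-Order Example

The matrices in (3) have real entries and are selected by a density argument. In the plane, two explicit rational matrices give the same exponent. Let

$$\phi^{[1]}=\begin{bmatrix}1/3&0\\2/3&1/9\end{bmatrix},\qquad\phi^{[2]}=\begin{bmatrix}2/3&0\\4/3&4/9\end{bmatrix},$$

and let $\mathbf D=\mathrm{conv}(\{0,d^*\})$ with $d^*=(1,1)$. A common Lyapunov function is $z^2+y^2/100$. Impose $x\in[-10,10]^2$ and $\ell_\tau(x)\ge0$, where $\tau\in\mathbf I\triangleq[3/2,3]$. We show that this family of MARPI sets has metric entropy $\delta^{-1/2+o(1)}$.

Put $\lambda_i=i/3$, $\sigma_i(t)=1+\lambda_it$ and $g_i=\sigma_i^{-1}$ for $i=1,2$. Identity (5) holds with the factor $\lambda_i^2$. Also,

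$$\ell_t(\phi^{[i]}x)=\ell_t(\phi^{[i]}x+d^*)+2t-1=2\lambda_i(1-t)z+\lambda_i^2y+t^2.$$

The box $[0,3]\times[0,9]$ is invariant. So is its subset on which $\ell_t\ge0$ for all $t\in\mathbf O(\tau)$: for $d=0$, use the first expression when $t\ge1/2$ and the second when $t<1/2$. As in Lemma 3, these inequalities hold on all of $\mathbf S$, and they characterize $\mathbf S$ within the box.

The intervals $\sigma_1(\mathbf I)=[3/2,2]$ and $\sigma_2(\mathbf I)=[2,3]$ tile $\mathbf I$. Points of $\mathbf I$ are therefore coded by infinite words in $\{1,2\}$, and no $g_i$ maps a point outside $\mathbf I$ into $\mathbf I$. If the code of $\tau$ is not eventually constant, then $\mathbf O(\tau)\cap\mathbf I$ consists of the points coded by its tails.

For a finite word $w$, let $\sigma_w$ be the corresponding composition and $\lambda_w$ its contraction ratio. Fix $s\in(0,1)$. Call the words of length $k$ other than $1^k$ *blocks*, and choose $k$ so large that

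$$\sum_{\text{blocks }w}\lambda_w^s=\big(3^{-s}+(2/3)^s\big)^k-3^{-ks}\ge1.$$

For small $\eta>0$, concatenate blocks until the ratio first becomes at most $\eta$, and let $\mathcal G$ be the set of resulting words. None is a prefix of another, and all have ratio at least $3^{-k}\eta$. Since $\sum_{w\in\mathcal G}\lambda_w^s\geq1$, we have $|\mathcal G|\ge\eta^{-s}$.

Let $\mathsf m$ be the word $2\,1^{2k}\,2$. For a non-empty $\mathcal J\subseteq\mathcal G$, code $\tau_{\mathcal J}$ by concatenating the words $\mathsf mw$, $w\in\mathcal J$, cyclically. A run of $2k$ ones occurs only in the inserted copies of $\mathsf m$. Hence, for $w\in\mathcal G$, the orbit meets the interior of $[a,b]=\sigma_{\mathsf mw}(\mathbf I)$ iff $w\in\mathcal J$. In that case it meets $\sigma_{\mathsf mw\mathsf m}(\mathbf I)$, which is at least $c_k\eta$ from both $a$ and $b$ for some $c_k>0$.

The state $x_w=((a+b)/2,\,ab)$ lies in the box and satisfies $\ell_t(x_w)=(t-a)(t-b)$. It belongs to $\mathbf S$ if $w\notin\mathcal J$. If $w\in\mathcal J$, its distance from $\mathbf S$ is at least $c_k^2\eta^2/7$. Counting as in Theorem 3 gives entropy at least $c\,\delta^{-s/2}$. Since $s<1$ is arbitrary, (2) completes the argument.

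## VII. Conclusion

We have determined the largest possible order of the metric entropy of the MARPI sets of one plant, for constraints with boundedly many facets between two fixed balls. The order is $\delta^{-(n-1)/2}$ in every dimension $n\ge2$. The entropy is at most logarithmic for undisturbed plants, and for LTI plants with the origin interior to the disturbance set. Two questions remain open: whether two vertex matrices attain the maximal order in every dimension, and whether Theorem 2 holds without the interior assumption.

## Appendix

### A. Proof of Lemma 1

Throughout, $\delta$ is small. Constants depend only on $T$ or on the dimension of the torus.

*Step 1: the progressions $\{\alpha_0+j\alpha\mid0\le j\le l\}$ in $\mathbb T^d$ form a polynomial family.* We use induction on $d$, the case $d=0$ being trivial.

First consider the images in $\mathbb T^d$ of segments $[0,1]w$, $w\in\mathbb R^d$. Those with $\|w\|_\infty\le1$ form a polynomial family. For a longer segment, put $w'=w/\|w\|_\infty$. The segment is the union of

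$$\{jw'\mid0\le j<\lfloor\|w\|_\infty\rfloor\}\oplus[0,1]w'\qquad\text{and}\qquad w-[0,1]w'.$$

One coordinate of $w'$ is $\pm1$, so the progression here lies in a coordinate torus of dimension $d-1$. By induction, all segments form a polynomial family.

Now let $Q_0=\lceil1/\delta\rceil^d$. A progression with at most $Q_0$ terms is determined within $O(\delta)$ by its length and by $\alpha_0,\alpha$ rounded to precision $\delta^{d+1}$. For a longer progression, Dirichlet's approximation theorem gives an integer $1\le Q\le Q_0$ and a vector $w$ with $Q\alpha=w$ in $\mathbb T^d$ and $\|w\|_\infty\le\delta$. The progression is then within $O(\delta)$ of

$$\{\alpha_0+j\alpha\mid0\le j<Q\}\oplus[0,1](l/Q)w.$$

Both summands have nets of polynomial size, which completes the induction. Infinite progressions are Hausdorff limits of finite ones, so they may be included.

*Step 2: separating the rotations.* Let $T$ have size $\nu$. For $k\ge\nu$, each coordinate of $T^kv$ in a complex Jordan basis is the $k$-th power of an eigenvalue times a polynomial in $k$. Splitting these polynomials into real and imaginary parts gives

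$$T^kv=G(k\alpha)\gamma(k),\qquad\gamma_i(s)=\varrho_i^sP_i(s),\quad i=1,\dots,2\nu.$$

Here $\alpha\in\mathbb T^\nu$, $\varrho_i>0$, and $G(\theta):\mathbb R^{2\nu}\to\mathbb C^\nu$ is a real-linear isomorphism that depends smoothly on $\theta\in\mathbb T^\nu$. Only the real polynomials $P_i$, of degree less than $\nu$, depend on $v$. The map

$$\Psi(\theta,w)\triangleq G(\theta)w/\|G(\theta)w\|$$

is Lipschitz for $1/2\le\|w\|_\infty\le2$.

A bounded number of individual orbit points can be approximated separately. We may therefore ignore $k<\nu$ and assume $\gamma\not\equiv0$. We will cut $[\nu,\infty)$ at a bounded number of points. It then suffices to approximate the orbit piece on each open interval, within $O(\delta)$, from a list of polynomial size.

*Step 3: cutting the time axis.* Cut at the zeros of those functions $\gamma_i$, $\gamma_i\pm\gamma_j$ and $\gamma_i\pm\delta\gamma_j$ that are not identically zero. By Rolle's theorem, each has fewer than $2\nu$ real zeros.

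On each resulting interval, some fixed $|\gamma_j|$ is maximal and positive. Each ratio $\chi_i=\gamma_i/|\gamma_j|$ has constant sign. Either $|\chi_i|\le\delta$ throughout, in which case we replace it by zero, or $\delta\le|\chi_i|\le1$ throughout. A ratio of the second kind has the form

$$|\chi(s)|=C\exp(\beta s)\prod_\zeta|s-\zeta|^{\pm1},\tag{9}$$

with at most $2\nu$ factors. The exponent $\beta$ belongs to a finite set determined by $T$. The points $\zeta$ belong to the set $Z$ formed by $0$ and the complex roots of the non-zero $P_i$.

Cut further so that, on each interval, a fixed $a\in\mathrm{Re}\,Z$ is nearest to $s$ and $u=|s-a|$ is monotone. Then $|s-\zeta|\ge u$ for all $\zeta\in Z$. Finally, cut where $u$ equals $1$, $\delta|\zeta-a|$ or $|\zeta-a|/\delta$ for some $\zeta\in Z$. The total number of cuts is bounded independently of $v$ and $\delta$.

An interval on which $u<1$ contains at most one integer. On any other interval, put $\kappa=\sup u/\inf u\in[1,\infty]$.

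*Step 4: intervals with $\kappa>\delta^{-2}$.* For each $\zeta$, either $u\le\delta|\zeta-a|$ throughout or $u\ge|\zeta-a|/\delta$ throughout. So each $|s-\zeta|$ equals a constant or $u$, up to a factor $1+O(\delta)$. Equation (9) becomes

$$|\chi|=C'\exp(\pm\beta u)\,u^\mu\,(1+O(\delta)),$$

where $\mu$ is an integer with $|\mu|\le2\nu$. Compare two values $u_1\ge1$ and $u_2=\delta^{-2}u_1$ taken on the interval. Since $\delta\le|\chi|\le1$,

$$\big|\pm\beta(\delta^{-2}-1)u_1+2\mu\ln(1/\delta)\big|\le\ln(1/\delta)+O(\delta).$$

For small $\delta$, this forces $\beta=0$ and then $\mu=0$. Thus all ratios are constant up to $O(\delta)$. The orbit piece is within $O(\delta)$ of the image of a progression under $\Psi(\cdot,w)$ for a single vector $w$. Rounding $w$ and applying Step 1 gives a list of polynomial size.

*Step 5: intervals with $\kappa\le\delta^{-2}$.* Let $k_0,\dots,k_0+l$ be the integers in the interval, where we may assume $l\ge1$. Any $s,s'$ in the interval satisfy $|s-s'|\le\delta^{-2}|s-\zeta|$. For $\theta_\zeta=l/(k_0-\zeta)$ and $\xi\in[0,1]$, it follows that

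$$|\theta_\zeta|\le\delta^{-2},\qquad\delta^2/2\le|1+\theta_\zeta\xi|\le2\delta^{-2}.$$

By (9),

$$\ln|\chi(k_0+l\xi)|=\ln|\chi(k_0)|+\beta l\xi+\sum_\zeta\pm\ln|1+\theta_\zeta\xi|.$$

Taking $\xi=1$ shows that $|\beta l|=O(\ln(1/\delta))$.

Round $\ln|\chi(k_0)|$, $\beta l$ and the numbers $\theta_\zeta$ to precision $\delta^3$. This changes $\chi$ by $O(\delta)$. It leaves polynomially many possible vectors of ratios $w(\xi)$, each $O(\delta^{-4})$-Lipschitz in $\xi$. The orbit piece is within $O(\delta)$ of the image of the progression

$$\big\{\big(j/(2l),\,(k_0+j)\alpha\big)\ \big|\ 0\le j\le l\big\}\subset\mathbb T^{\nu+1}$$

under $(\xi/2,\theta)\mapsto\Psi(\theta,w(\xi))$. Apply Step 1 with accuracy $\delta^5$, choosing the net among progressions of this form. This again gives a list of polynomial size. ∎

### B. Proof of Lemma 2

*Step 1: the first three matrices.* Let $\Gamma$ be the group of matrices $mQ$ with $m>0$, where $Q\in SO(p)$ if $p\geq2$ and $Q=\pm1$ if $p=1$. It acts transitively on $\mathbb R^p\setminus\{0\}$. The quotient $\bar\Gamma=\Gamma/\{\lambda^jI\mid j\in\mathbb Z\}$ is compact.

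Write $b_i\triangleq M_ie$. Set $M_0=I$. Choose $M_1,M_2\in\Gamma$ whose classes generate a dense subgroup of $\bar\Gamma$ and which satisfy

$$\|b_1+2e\|<0.1,\qquad\|b_2+e\|<0.1.$$

For $p\geq2$ this is possible by the Schreier–Ulam theorem [15]: in a compact connected metrizable group, the pairs that generate a dense subgroup are dense. For $p=1$, take $M_2=-1$ and $M_1$ near $-2$ with $\ln|M_1|/\ln\lambda$ irrational. A closed subsemigroup of a compact group is a group, so products of $M_1$ and $M_2$ without inverses are already dense in $\bar\Gamma$.

Recall that $\lambda\le1/1600$. The maps $\sigma_0,\sigma_1,\sigma_2$ are contractions of the closed ball of radius $2.2\lambda$ about $e$ into itself. Hence each infinite word $i_1i_2\dots$ in $\{0,1,2\}$ defines a point of that ball,

$$\pi(i_1i_2\dots)\triangleq\lim_{k\to\infty}\sigma_{i_1}\circ\dots\circ\sigma_{i_k}(e).$$

We have $q=\pi(000\dots)$ and $\|q-e\|\le1.1\lambda$. Since $g_0(\sigma_i(t))=M_it$,

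$$\|g_0(\pi(i_1i_2\dots))-b_{i_1}\|\le5\lambda.\tag{10}$$

*Step 2: the fourth matrix.* We build an infinite word $\omega$ in $\{1,2\}$ with $\omega_1=1$. Write $P_k=M_{\omega_1}\cdots M_{\omega_k}$. List a countable base of non-empty open subsets of $\bar\Gamma$, each infinitely often. At stage $j$, extend the current word to a length $k$ at which the class of $P_k$ lies in the $j$-th listed set. Call this $k$ *marked*, and then append $j$ ones.

Let $u=\pi(\omega)$, and choose $M_3\in\Gamma$ with $M_3q=u$. Then $m_3=\|u\|/\|q\|\le1.01$ and $b_3=(1-\lambda)u$. It follows that $b_3-q=\lambda(g_0(u)-u-q)$. By (10),

$$3.8\lambda\le\|b_3-q\|\le4.2\lambda.\tag{11}$$

All four matrices are now fixed, independently of the sets $\mathbf V_j$.

*Step 3: the available deviations.* Define

$$u_k=\pi(\omega_{k+1}\omega_{k+2}\dots),\qquad\bar r=\sigma_0(u),\qquad w_k=\lambda^kM_3^{-1}P_k(\bar r-u_k).$$

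We claim that for every non-empty open $\mathbf V\subseteq\mathbf W$, there are arbitrarily large $k$ with $w_k\in\lambda^\mu(\mathbf V-q)$ for some integer $\mu\ge0$.

Along the marked indices, $u_k$ tends to $\bar u=\pi(111\dots)$. By (10), $\bar u\ne\bar r$. We can therefore choose $P\in\Gamma$ with $M_3^{-1}P(\bar r-\bar u)\in\mathbf V-q$. By the construction of $\omega$, there are marked $k\to\infty$ and integers $\mu(k)$ such that $\lambda^{k-\mu(k)}P_k\to P$. Hence $\lambda^{-\mu(k)}w_k$ converges to a point of $\mathbf V-q$. That point is non-zero while $w_k\to0$, so $\mu(k)\to\infty$. This proves the claim.

*Step 4: the choice of $\tau$.* For integers $k_j\geq1$ to be chosen, let

$$\tau=\pi(0\,\omega_1\dots\omega_{k_1}\,0\,\omega_1\dots\omega_{k_2}\,0\dots).\tag{12}$$

Let $r_j$ be the point coded by the tail that starts at the $j$-th zero. The map $\sigma_{\omega_1}\circ\dots\circ\sigma_{\omega_{k_j}}$ sends $r_{j+1}$ to $g_0(r_j)$ and sends $u_{k_j}$ to $u$. Since $g_3=M_3^{-1}g_0$ and $M_3q=u$,

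$$g_3(r_j)-q=w_{k_j}+\lambda^{k_j}M_3^{-1}P_{k_j}(r_{j+1}-\bar r).\tag{13}$$

The codes of $r_{j+1}$ and $\bar r$ share their first $k_{j+1}+1$ letters. Thus $\|r_{j+1}-\bar r\|\le(2.1\lambda)^{k_{j+1}}$, whatever the later choices are.

Using Step 3, choose the $k_j$ successively with $w_{k_j}\in\lambda^{\mu_j}(\mathbf V_j-q)$ and $\mu_j\ge0$. Take each $k_{j+1}$ so large that the right-hand side of (13) stays in this open set. Then

$$g_3(r_j)=q+\lambda^{\mu_j}v_j,\qquad t_j\triangleq q+v_j\in\mathbf V_j.\tag{14}$$

*Step 5: the rest of the orbit.* Let $\mathbf T_1$ be the set of points coded by tails of the word in (12), and let

$$\mathbf T_2=\{q+\lambda^\mu v_j\mid j\ge1,\ 0\le\mu\le\mu_j\}.$$

Both sets lie in $\mathbf O(\tau)$, by (14) and the formula $g_0(t)=q+(t-q)/\lambda$.

Put $\mathbf U=\mathbb B(0,1/3)\cup\mathbb B(e,3\lambda)$. Every $\sigma_i$ maps $\mathbf U$ into itself, so every $g_i$ maps the complement of $\mathbf U$ into itself. Since $g_i=M_i^{-1}g_0$ and $m_i\le2.1$,

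$$\|g_0(t)\|\ge0.7\ \text{ and }\ \|g_0(t)-b_i\|\ge3\lambda m_i\quad\Longrightarrow\quad g_i(t)\notin\mathbf U.\tag{15}$$

We check that each image of a point of $\mathbf T_1\cup\mathbf T_2$ lies in that set or outside $\mathbf U$.

Let $t\in\mathbf T_1$ have first letter $i$. Then $g_i(t)\in\mathbf T_1$. If $i=0$, then also $g_3(t)\in\mathbf T_2$ by (14). Every remaining index $i'$ has $\|b_{i'}-b_i\|\ge0.8$. Since $\|b_i\|\geq0.9$, (10) and (15) give $g_{i'}(t)\notin\mathbf U$.

Now let $t=q+\lambda^\mu v_j\in\mathbf T_2$, and recall that $10\lambda^2<\|v_j\|<\lambda/10$. The point $g_0(t)$ is within $0.11$ of $e$, so $g_1(t),g_2(t)\notin\mathbf U$ by (15). There are two cases for the other maps.

- If $\mu\ge1$, then $g_0(t)\in\mathbf T_2$. By (11), $\|g_0(t)-b_3\|\ge3.7\lambda$, so $g_3(t)\notin\mathbf U$.
- If $\mu=0$, then $\|g_0(t)-q\|>10\lambda$. Thus $g_0(t)$ is at least $5.8\lambda$ from both $b_0$ and $b_3$, so $g_0(t),g_3(t)\notin\mathbf U$.

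It follows that

$$\mathbf O(\tau)\cap\mathbf U=\mathbf T_1\cup\mathbf T_2\subset\mathbb B(e,3\lambda).$$

In particular, the orbit avoids $\mathbb B(0,1/3)$.

Finally, $\mathbf W\subset\mathbf U$. A point of $\mathbf T_1$ is within $3.3\lambda^2$ of $q$ if its first letter is $0$, and is at least $\lambda$ from $q$ otherwise. A point of $\mathbf T_2$ with $\mu\ge1$ is within $\lambda^2/10$ of $q$. None of these points lies in $\mathbf W$, so $\mathbf O(\tau)\cap\mathbf W=\{t_1,t_2,\dots\}$. ∎

## References

[1] E. G. Gilbert and K. T. Tan, "Linear systems with state and control constraints: The theory and application of maximal output admissible sets," *IEEE Trans. Autom. Control*, vol. 36, pp. 1008–1020, 1991.

[2] I. Kolmanovsky and E. G. Gilbert, "Theory and computation of disturbance invariant sets for discrete-time linear systems," *Math. Probl. Eng.*, vol. 4, pp. 317–367, 1998.

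[3] B. Pluymers, J. A. Rossiter, J. A. K. Suykens, and B. De Moor, "The efficient computation of polyhedral invariant sets for linear systems with polytopic uncertainty," in *Proc. Amer. Control Conf.*, 2005.

[4] K. I. Kouramas, S. V. Raković, E. C. Kerrigan, J. C. Allwright, and D. Q. Mayne, "On the minimal robust positively invariant set for linear difference inclusions," in *Proc. IEEE Conf. Decis. Control*, 2005.

[5] A. Dey and S. Bhasin, "Computation of maximal admissible robust positive invariant sets for linear systems with parametric and additive uncertainties," arXiv:2406.00355, 2024.

[6] K. Wang and D. Axehill, "The maximal robust positively invariant set for linear difference inclusions," arXiv:2609.39499, 2026.

[7] M. Schulze Darup, R. M. Schaich, and M. Cannon, "How scaling of the disturbance set affects robust positively invariant sets for linear systems," arXiv:1606.01005, 2016.

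[8] R. M. Dudley, "Metric entropy of some classes of sets with differentiable boundaries," *J. Approx. Theory*, vol. 10, pp. 227–236, 1974.

[9] E. M. Bronshtein, "ε-entropy of convex sets and functions," *Siberian Math. J.*, vol. 17, pp. 393–398, 1976.

[10] H. Edelsbrunner and R. Seidel, "Voronoi diagrams and arrangements," *Discrete Comput. Geom.*, vol. 1, pp. 25–44, 1986.

[11] C. Bandt and A. Kravchenko, "Differentiability of fractal curves," *Nonlinearity*, vol. 24, pp. 2717–2728, 2011.

[12] D. Monniaux, "The existence of polyhedral invariants is undecidable for linear systems," arXiv:2609.31146, 2026.

[13] R. Grząślewicz, "A universal convex set in Euclidean space," *Colloq. Math.*, vol. 45, pp. 41–44, 1981.

[14] F. John, "Extremum problems with inequalities as subsidiary conditions," in *Studies and Essays Presented to R. Courant on his 60th Birthday*. Interscience, 1948, pp. 187–204.

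[15] J. Schreier and S. Ulam, "Sur le nombre des générateurs d'un groupe topologique compact et connexe," *Fund. Math.*, vol. 24, pp. 302–304, 1935.
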